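# Multi-model client selection with independent delays and energy budgets: a doubly exponential approximation scheme that is optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Keywords:** Client selection; Federated learning; Approximation scheme; Combinatorial multi-armed bandit; Exponential Time Hypothesis

## Abstract

A server that trains $J$ models in parallel selects, in each of $T$ rounds, $J$ disjoint groups of $k$ out of $N$ clients. Each group waits for its slowest member, and each client has an energy budget for the whole horizon. We determine the computational cost of approximately minimizing the expected total waiting time. We assume that delays are independent across clients and i.i.d. across rounds, and that each client's energy use per round is fixed and known.

For explicitly given finite distributions, we compute a $(1+\varepsilon)$-approximate schedule that respects every budget. The running time is $2^{2^{O(1/\sqrt\varepsilon)}}$ times a polynomial in $T$ and the input length, for all $J$, $k$ and feasible budgets. Under the Exponential Time Hypothesis (ETH), this dependence on $\varepsilon$ is optimal up to the constant in the top exponent.

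For unknown distributions on $[0,1]$ and budgets with one client's worth of slack, we give a polynomial-time learner with regret $O(JT/(\ln\ln T)^2+JN^{3/2}\sqrt{T\ln T})$. Unlimited computation removes the first term. Under randomized ETH, polynomial-time learners cannot improve its order in the worst case over $J$.

## 1. Introduction

In synchronous federated learning (FL), a model advances only when all its selected clients have reported. Fast clients are therefore valuable, but their batteries limit how often they can serve. Zhu et al. [1] formalized this conflict for a server with several models. Their objective is the sum, over rounds and models, of the largest delay in a group, subject to one energy budget per client. How well can an efficient algorithm solve this problem when delays are random? There are three obstacles.

First, means do not determine the expected maximum. Take $k$ clients whose delay is $1$ with a tiny probability $p$ and $0$ otherwise, and $k$ clients with a constant delay just above $p$. Ranking by means selects the first group, which is almost $k$ times slower.

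Second, the models compete for clients. Their number is unbounded, and their waiting times can have very different scales.

Third, the budgets couple the rounds. A rounding error of a single participation can force the use of an arbitrarily slow client.

Existing approximation schemes for expected maxima choose one group for one round [4,7–9]. The algorithm of [1] ranks clients by a score built from mean delays.

In this paper, we overcome all three obstacles for independent delays and fixed energy costs, and we prove matching lower bounds. The contributions are as follows.

- For known finite distributions, we give a $(1+\varepsilon)$-approximation for the complete problem, with no budget violation. Its running time is $2^{2^{O(1/\sqrt\varepsilon)}}$ times a polynomial (Theorem 1). The main step shows that rounds of comparable cost can be rebuilt from a few patterns without changing any client's total participation.
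- Under ETH, we show that both exponentials and the exponent $1/\sqrt\varepsilon$ are necessary, already for one round and groups of three (Theorem 2).
- For unknown bounded delays and mildly slack budgets, we identify the regret per model and round that is due to polynomial running time. Under randomized ETH it is $\Theta(1/(\ln\ln T)^2)$ in the worst case over $J$ (Theorems 3 and 4).

## 2. Related works

Xia et al. [2] schedule FL clients by upper confidence bounds. Li et al. [3] combine such bounds with virtual queues to enforce fairness. Zhu et al. [1] introduce the problem studied here. Their analysis assumes that every client can afford every round. Their regret bound concerns a queue-weighted score and contains terms that do not vanish with $T$.

Chen et al. [4] learn nonlinear objectives of independent variables from optimistic distribution functions. Hu and Ghuge [5] obtain near-optimal rates for a broad class of such objectives. Both reductions need an offline oracle and measure regret against its approximation ratio.

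Eppstein and Lueker [6] minimize the expected maximum of one group in polynomial time when the number of support values is constant. Chen et al. [4], Mehta et al. [7] and Segev and Singla [8] give approximation schemes for *maximizing* one expected maximum. Liu [9] treats expected top-$k$ sums. Kleinberg and Raghu [10] and Sekar et al. [11] score an item by the performance of its independent copies, and obtain constant or logarithmic factors for maximization. Tokarev and Borovkov [12] study the underlying inequalities.

We borrow several tools: these replication scores, adaptive piecewise approximation [13], truncation of random variables [14], optimistic distribution functions [4] and Lyapunov drift [16]. Deriving a doubly exponential lower bound from hardness in logarithmic dimension follows an idea of Trevisan [15].

Our problem differs in having arbitrarily many groups, coupled across rounds by hard budgets. To our knowledge, no approximation scheme was known for it even with one round.

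## 3. System model and problem formulation

### 3.1. System overview

There are $N$ clients, $J$ models and $T$ rounds. A *selection* $A=(S_1,\dots,S_J)$ consists of disjoint groups of size $k$, and $K=Jk$. We write $i\in A$ if some group contains $i$. In each round the server makes a selection and then observes the delays of the selected clients.

### 3.2. System modeling

**Delay.** The delays $D_i(t)\ge0$ are mutually independent. The distribution function $F_i$ of $D_i(t)$ depends only on the client. With $F_S=\prod_{i\in S}F_i$, put
$$f(S)=\mathbb E\max_{i\in S}D_i=\int_0^\infty(1-F_S),\qquad f(A)=\sum_{j}f(S_j).$$

**Energy.** Client $i$ spends a known amount $c_i>0$ per participation and has budget $B_i$. It can therefore serve in $n_i=\min\{T,\lfloor B_i/c_i\rfloor\}$ rounds.

### 3.3. Problem formulation

$$\textbf{(P1)}\qquad \min_{A(1),\dots,A(T)}\ \sum_{t=1}^T f(A(t))\qquad\text{s.t.}\quad |\{t:i\in A(t)\}|\le n_i\quad\text{for all } i.$$

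The problem is feasible exactly when $\sum_in_i\ge KT$. Let OPT be its value. An adaptive policy that always respects the budgets cannot beat OPT, because its expected delay is $\mathbb E\sum_tf(A(t))$. Its *regret* is this expectation minus OPT.

In the offline problem, each distribution is given as a finite list of rational values and probabilities. We write $|I|$ for the input length.

### 3.4. Problem transformation

We replace $f$ by linear functions. Let $m\ge4$ be a power of two and let $\varepsilon=m^{-2}$. It suffices to obtain ratio $1+O(\varepsilon)$, where $O(\cdot)$ hides absolute constants.

A *weight* is a nondecreasing step function $w:[0,\infty)\to[0,1]$ that eventually equals $1$. With the convention $0\cdot\infty=0$, define
$$\kappa_w=\int(1-w+w\ln w),\quad a_{iw}=\int w\ln\frac1{F_i},\quad \mathrm{gap}(w,F)=\int\Big(F-w+w\ln\frac wF\Big).$$
All three integrands are nonnegative, and
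$$\kappa_w+\sum_{i\in S}a_{iw}=f(S)+\mathrm{gap}(w,F_S)\ \ge\ f(S).\tag{1}$$

**Lemma 1.** There is $M=2^{O(m)}$, with $M\ge1/\varepsilon$, such that the following holds. For every $\sigma>0$ one can list, in $\mathrm{poly}(M)$ operations, a family $\mathcal W_\sigma$ of at most $M$ weights with these properties.

(a) Each weight takes values in $\{0\}\cup[\varepsilon,1]$ and equals $1$ on $[\sigma/\varepsilon,\infty)$.

(b) Every distribution function $F$ on $[0,\infty)$ with mean at most $\sigma$ has $\mathrm{gap}(w,F)=O(\varepsilon\sigma)$ for some $w\in\mathcal W_\sigma$.

**Proof.** See Appendix A. □

Cheap groups will be merged into a *pool*. For a level $\theta>0$, define
$$H_i(\theta)=\int_\theta^\infty\ln\frac1{F_i},\qquad e_i(\theta)=\frac1k\int_0^\theta(1-F_i^k),\qquad b_i(\theta)=e_i(\theta)+H_i(\theta).$$
Since $(1-x^k)/k\le\ln(1/x)$, the function $b_i$ is nonincreasing.

**Lemma 2.** (a) Every $k$-set $S$ has $\sum_{i\in S}e_i(\theta)\le f(S)$. If $f(S)\le\varepsilon\theta$, then $\sum_{i\in S}b_i(\theta)\le(1+\varepsilon)f(S)$.

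(b) Every set $P$ of size divisible by $k$ can be split into $k$-sets, in time $\mathrm{poly}(M,|I|)$, at total cost at most $(1+C_0\varepsilon)\sum_{i\in P}b_i(\theta)+8M\theta$. Here $C_0$ is an absolute constant.

**Proof.** See Appendix B. □

**Templates.** Put $L=M/\varepsilon^2$ and $\Lambda=(8M+L)/\varepsilon$. A *template* consists of bins of total size $K$, a cost for each client in each bin, and a constant. There are two kinds at scale $\tau$.

- A *regular template* is specified by a multiset of at most $\min\{J,L\}$ weights. They come from the families $\mathcal W_\sigma$ with $\sigma\in\{\tau,\tau/2,\dots\}$ and $\sigma>\tau/L$. A weight $w$ chosen $d_w$ times has one bin of size $kd_w$, with costs $a_{iw}$. The remaining places form a pool bin at level $\theta=\varepsilon\tau/M$, with costs $a_{i,\mathrm{pool}}=b_i(\theta)$. The constant is $\sum_wd_w\kappa_w+8M\theta$.
- The *fallback template* has a single pool bin at level $\tau/\varepsilon$, with costs $b_i(\tau/\varepsilon)$. Its constant is $8M\tau/\varepsilon$.

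The regular templates of one scale use $p=\mathrm{poly}(M)$ bin types, including the pool. Each scale has $Q=2^{\mathrm{poly}(M)}$ templates.

A *filling* is a nonnegative client-by-bin matrix $X$ whose column sums are the bin sizes and whose row sums $x_i$ are at most $1$. Entries of infinite cost must be zero. Its value $\mathrm{val}(X)$ is the constant plus the linear cost of $X$.

**Lemma 3.** (a) An integral filling $X$ yields a selection of the same clients with cost at most $(1+C_0\varepsilon)\mathrm{val}(X)$.

(b) A selection $A$ with $f(A)\le\tau$ yields an integral filling of a regular template of scale $\tau$, with the same clients and value at most $f(A)+O(\varepsilon\tau)$.

(c) Every nonnegative matrix with the column sums of a regular template of scale $\tau$ satisfies
$$\sum_ib_i(\tau/\varepsilon)\,x_i\le\mathrm{val}(X)+L\tau/\varepsilon.\tag{2}$$
Hence moving a regular filling to the fallback of its scale adds at most $\Lambda\tau$ to its value. So does moving a fallback filling from scale $\tau$ to scale $2\tau$.

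**Proof.** (a) Split each weight bin arbitrarily into groups and apply (1). Split the pool by Lemma 2(b).

(b) Fewer than $L$ groups have $f(S)>\tau/L=\varepsilon\theta$. For each of them, apply Lemma 1 with $\sigma/2<f(S)\le\sigma$. Put the other groups in the pool and apply Lemma 2(a).

(c) For the pool, $b_i(\tau/\varepsilon)\le b_i(\theta)$. For a weight bin, Lemma 1(a) gives $b_i(\tau/\varepsilon)\le a_{iw}+\tau/(\varepsilon k)$, and these bins have total size at most $Lk$. The last claim holds because $b_i$ is nonincreasing. □

A *plan* is a finite list of fillings $X^\ell$ with multiplicities $y_\ell\ge0$. Its length is $\sum_\ell y_\ell$, its load on client $i$ is $\sum_\ell y_\ell x_i^\ell$, and its value is $\sum_\ell y_\ell\mathrm{val}(X^\ell)$. Fillings of the same template can be merged by averaging. The transformed problem is

$$\textbf{(P2)}\qquad\text{minimize the value of a plan with integer multiplicities, length }T\text{ and loads at most }n_i.$$

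A feasible solution of (P2) assigns a template to each round. It also defines a fractional flow in the network
$$\text{source}\to i\to(i,t)\to\text{bins of round }t.$$
The first two layers have capacities $n_i$ and $1$, and the bin sizes are the demands. An integral minimum-cost flow costs no more. By Lemma 3(a), we obtain a feasible schedule whose cost is at most $1+C_0\varepsilon$ times the value of the plan.

## 4. Energy-constrained client selection algorithms

### 4.1. Basic solution

Without integrality, (P2) is a linear program. Rounding its multiplicities costs at most $Q\Lambda\tau$ at scale $\tau$, which is negligible at small scales. At large scales we guess the multiplicities. Guessing them for all $Q$ templates would take triply exponential time. The next lemma shows that a few templates suffice.

**Lemma 4.** Take $R$ selections, each of cost at most $\tau$, and their fillings from Lemma 3(b). There is a plan of length $R$ with exactly the same loads and with integer multiplicities that uses only $\mathrm{poly}(M)$ templates of scale $\tau$. Its value exceeds the total value of the $R$ fillings by at most $O(\varepsilon\tau R)$.

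**Proof.** See Appendix C. □

### 4.2. Detailed algorithms

**Algorithm 1 (known distributions).**

1. If the clients with identically zero delay admit a feasible schedule, return it.
2. Try every power of two $\Phi$ between the smallest positive mean delay and $2JT$ times the largest delay. Use the scales $\Phi,\Phi/2,\dots$ that are at least $\varepsilon\Phi/T$. Call a scale *heavy* if it exceeds $\varepsilon\Phi/(Q\Lambda)$, and *light* otherwise.
3. For each heavy scale, guess as many templates as Lemma 4 allows, with integer multiplicities at most $3Q\Lambda/\varepsilon$.
4. Solve the linear relaxation of (P2) with the heavy multiplicities fixed. Skip infeasible guesses.
5. Process the light scales in increasing order. Move the fractional part of each regular multiplicity to the fallback. Then move the fractional part of the fallback multiplicity to the fallback of the next scale.
6. Convert the plan into a schedule. Return the cheapest schedule found over all guesses.

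Logarithms are evaluated to polynomially many bits, so that their total error is below $\varepsilon\Phi$.

The online algorithm needs a little slack.

**Assumption 1.** Delays lie in $[0,1]$, and $\sum_in_i\ge(K+1)T$.

**Algorithm 2 (unknown distributions).**

1. Set $V=\sqrt{T/N}/J$ and $\Delta=2N(VJ+N)$. If $N\Delta>T$, play any feasible schedule.
2. Otherwise put $\rho_i=(n_i-\Delta)^+/T$ and $\Theta_i=0$. Use only the *active* clients, those with $\rho_i>0$. Repeat Steps 3–5 in every round.
3. If client $i$ has $s\ge1$ observations, form $\hat F_i$ by adding $\sqrt{\ln(2NT^2)/(2s)}$ to its empirical distribution function on $[0,1]$ and capping at $1$. If $s=0$, set $\hat F_i\equiv1$. Let $\hat f$ be the resulting cost.
4. Write $\Theta(A)=\sum_{i\in A}\Theta_i$. Using the templates as in Appendix F, play a selection $A$ such that
$$V\hat f(A)+\Theta(A)\le(1+\varepsilon)V\hat f(A')+\Theta(A')\quad\text{for all selections }A'\text{ of active clients}.\tag{3}$$
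5. Update $\Theta_i\leftarrow[\Theta_i+\mathbb I\{i\in A\}-\rho_i]^+$.

### 4.3. Theoretical analysis

**Theorem 1.** For every feasible offline instance and every $\varepsilon\in(0,1]$, a schedule that satisfies all budgets and costs at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time
$$2^{2^{O(1/\sqrt\varepsilon)}}\,\mathrm{poly}(|I|,T).$$

**Proof.** See Appendix D. □

ETH [17] states that, for some $\delta>0$, 3-SAT on $n$ variables has no $2^{\delta n}$-time algorithm. Randomized ETH also excludes bounded-error algorithms.

**Theorem 2.** There are constants $c_0,c_1>0$ such that the following hold already for $T=1$, $k=3$, delays in $[0,1]$ and nonbinding budgets.

(a) Given an instance and a number $z$, it is NP-hard to distinguish $\mathrm{OPT}\le z$ from $\mathrm{OPT}\ge z+c_0J/\ln^2J$.

(b) Under ETH, no $(1+\varepsilon)$-approximation scheme runs in time $2^{2^{c_1/\sqrt\varepsilon}}\mathrm{poly}(|I|)$.

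**Proof.** See Appendix E. □

**Theorem 3.** Under Assumption 1, let $T\ge16$ and $\varepsilon\in(0,1]$. Algorithm 2 never exceeds a budget, runs in time $2^{2^{O(1/\sqrt\varepsilon)}}\mathrm{poly}(N,T)$, and has regret at most
$$\varepsilon\,\mathrm{OPT}+O\big(JN^{3/2}\sqrt{T\ln T}\big).$$
In particular, the first term can be made $O(JT/(\ln\ln T)^2)$ in time $\mathrm{poly}(N,T)$. With exhaustive search in Step 4, it vanishes.

**Proof.** See Appendix F. □

**Theorem 4.** Under randomized ETH, there is $c_2>0$ with the following property. For all constants $C,\delta>0$, no learner with running time $\mathrm{poly}(N,T)$ guarantees regret at most
$$c_2\,JT/(\ln\ln T)^2+CN^CT^{1-\delta}$$
on all instances satisfying Assumption 1. This holds already for $k=3$ and nonbinding budgets.

**Proof.** See Appendix G. □

**Remark 1.** For one round, delays in $[0,1]$ and nonbinding budgets, a simple rule matches Theorem 2(a). Select the $K$ clients with the smallest $e_i(1)$, and group them by Lemma 2(b) with $\theta=1$. For large $J$, choose $m=\Theta(\ln J)$ with $M\le\sqrt J$. By Lemma 2, this polynomial-time rule has additive error $O(J/\ln^2J)$.

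## 5. Conclusion

For independent delays and fixed energy costs, multi-model client selection has an approximation scheme that keeps every budget. Under ETH, its doubly exponential dependence on $1/\sqrt\varepsilon$ is unavoidable. Under Assumption 1 and randomized ETH, the same barrier determines the worst-case regret due to polynomial running time. These results concern waiting time and are theoretical: we report no experiments and make no claim about model accuracy. Random energy costs and delays that depend on the model are not covered.

## Appendix

### A. Proof of Lemma 1

We first recall the construction of [13]. Let $g:[0,1)\to[0,1]$ be nondecreasing and let $n\ge1$ be an integer. Starting from $[0,1)$, bisect any interval $U$ with $|U|\,\mathrm{osc}_U(g)^2>n^{-3}$.

Oscillations on disjoint intervals sum to at most $1$. Thus at most $\min\{2^l,n^{3/2}2^{-l/2}\}$ intervals are bisected at depth $l$, and $O(n)$ in total. On each final interval, round $\inf g$ down to a multiple of $1/n$. This gives a minorant of $g$ with squared $L^2$ error $O(n^{-2})$. It is described by a binary tree with $O(n)$ nodes and a monotone sequence of $O(n)$ values from $\{0,\dots,n\}$. There are $2^{O(n)}$ such descriptions, and they can be enumerated.

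Now scale so that $\sigma=1$, and put $g=\sqrt F$. By Markov's inequality, $1-g(s)\le1-F(s)\le1/s$. Split $[0,m^2)$ into $U_0=[0,1)$ and the intervals $U_j=[2^{j-1},2^j)$. For $j\ge1$, the values of $g$ on $U_j$ lie in $[1-2^{1-j},1]$.

Apply the construction on each $U_j$, after rescaling its domain and range, with $n=\lceil m2^{-j/3}\rceil$. The squared error on $U_j$ is $O(2^{-j/3}m^{-2})$. The parameters $n$ sum to $O(m)$, so there are $2^{O(m)}$ outcomes.

Let $\tilde g$ be the running maximum of the resulting function. It is still a minorant of $g$, and its nonzero values are at least $1/m$. Set $w=\tilde g^2$ on $[0,m^2)$ and $w=1$ afterwards. This gives (a).

Where $w\le F$ and $F>0$, put $u=\sqrt{w/F}$. Since $\ln u\le u-1$,
$$F-w+w\ln(w/F)\le F(1-u)^2(1+2u)\le3(g-\tilde g)^2.$$
Where $F=0$, the integrand is zero. For $s\ge m^2$ it equals $F-1-\ln F\le(1-F)^2\le s^{-2}$. Integrating gives (b). □

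### B. Proof of Lemma 2

(a) The AM–GM inequality gives $F_S\le\frac1k\sum_{i\in S}F_i^k$. Hence $\sum_{i\in S}e_i(\theta)\le\int_0^\theta(1-F_S)$. If $f(S)\le\varepsilon\theta$, then $F_S\ge1-\varepsilon$ on $[\theta,\infty)$, and there $\ln(1/F_S)\le(1+\varepsilon)(1-F_S)$. Add the two integrals.

(b) Since $1-F_S\le\ln(1/F_S)$, the part of $f(S)$ beyond $\theta$ is at most $\sum_{i\in S}H_i(\theta)$. It remains to treat the truncated delays $\min\{D_i,\theta\}$, whose distribution functions we again call $F_i$. Write $e_i=e_i(\theta)$. The distribution $F_i^k$ has mean $ke_i\le\theta$.

If $e_i>0$, give client $i$ the scale $\sigma\in\{\theta,\theta/2,\dots\}$ with $\sigma/2<ke_i\le\sigma$. By Lemma 1, give it a weight $w\in\mathcal W_\sigma$ with $\kappa_w+ka_{iw}\le(1+C_0\varepsilon)ke_i$. Form as many groups as possible from clients with the same pair $(\sigma,w)$. By (1), each such group costs at most $(1+C_0\varepsilon)\sum_{i\in S}e_i$.

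Fewer than $Mk$ clients remain at each scale. List them by decreasing scale, append the clients with $e_i=0$, and cut the list into consecutive groups. At most $M$ groups begin with a client of scale $\sigma$. In such a group, every member has $F_i^k\ge1/2$ on $[2\sigma,\infty)$. On that range,
$$1-F_S\le\frac1k\sum_{i\in S}\ln\frac1{F_i^k}\le\frac2k\sum_{i\in S}(1-F_i^k).$$
The group therefore costs at most $4\sigma$. Summing over scales gives $8M\theta$. □

### C. Proof of Lemma 4

Let the fillings be $X^1,\dots,X^R$. A bar denotes an average over $t$, and $w$ now ranges over all $p$ bin types. Discard clients that are never used. Put $\beta_i=b_i(\tau/\varepsilon)$ and $\theta=\varepsilon\tau/M$. Lemmas 2(a) and 3(b) give
$$\overline{\mathrm{val}}=O(\tau),\qquad\sum_i\beta_i\bar x_i\le2\tau.\tag{4}$$
Set
$$\zeta=\varepsilon/\Lambda,\qquad\Gamma=p/\zeta,\qquad\delta'=\zeta^2/p,\qquad\delta=\varepsilon^2\delta'.$$
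These numbers and their inverses are at most $\mathrm{poly}(M)$, and $2\Gamma\delta\le1$.

We will sample a few rounds, repeat them, and give the remaining load to the fallback. For this remainder to be feasible, the repeated rounds must overspend neither the participation nor the idleness of any client.

**Step 1: simplifying the participation sets.** Consider all sequences of integral fillings of the same templates with the same average $\bar X$. They have the same loads and total value. Replace our sequence by one that maximizes $\sum_{i,t}2^{i+Nt}x_i^t$.

Fix $w$. Among the cells $(i,t)$ in which $i$ is either in bin $w$ or idle, consider the subset in which $i$ is in bin $w$. Any other subset with the same row and column sums gives another admissible sequence. The coefficients are distinct powers of two, so our subset is the unique maximizer.

The bipartite degree polytope is integral. Our subset therefore remains optimal for the linear program after we slightly lower its coefficients and raise the others. Complementary slackness for that program gives numbers $\lambda_{iw},u_{tw}$ such that
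$$2^i2^{Nt}-u_{tw}-\lambda_{iw}$$
is positive when $i$ is in bin $w$ in round $t$, and negative when $i$ is idle.

Thus $x_i^t=1$ exactly when this expression is positive for some $w$. For fixed $i$ and $w$, positivity is a half-plane condition on the point $(2^{Nt},u_{tw})$. The sets $\{t:x_i^t=1\}$ therefore have at most $(d^2+2)^p$ traces on any $d$ rounds. Their VC dimension is $O(p\ln p)$.

**Step 2: smoothing extreme clients.** Call $i$ *rare* if $\bar x_i<\delta$, *busy* if $\bar x_i>1-\delta$, and *ordinary* otherwise.

The *threshold* $s_w$ of a weight is the point where it becomes positive. The threshold of the pool is $\theta$. By Lemma 1(a) and $e_i(\theta)\le\beta_i$,
$$\varepsilon H_i(s_w)\le a_{iw}\le H_i(s_w)+\beta_i.\tag{5}$$

For a busy client, put $z_i=1-\bar x_i$. Its *class* $s(i)$ is the least threshold $s$ with $\sum_{w:s_w\le s}\bar X_{iw}\ge\delta'$. By (5),
$$\varepsilon\delta'H_i(s(i))\le\sum_wa_{iw}\bar X_{iw}.\tag{6}$$
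Call this client *stuck* when it occupies a bin with threshold below $s(i)$. This happens in less than a $\delta'$ fraction of the rounds.

Let $Y_w^t$ count the rare clients in bin $w$. Let $Z_s^t$ count the idle busy clients of class $s$, so that $\bar Z_s=\sum_{s(i)=s}z_i$. Call round $t$ *good* if, for all $w$ and $s$,
$$Y_w^t\le\Gamma\bar Y_w,\qquad Z_s^t\le\Gamma\bar Z_s,\qquad\sum_{i\text{ stuck},\ s(i)=s}z_i\le\zeta\bar Z_s.$$
By Markov's inequality, at most a $3\zeta$ fraction of the rounds are not good. With the convention $0/0=0$, modify each good round in two ways.

- For rare $i$, replace $X_{iw}^t$ by $\bar X_{iw}Y_w^t/\bar Y_w$. Column sums are unchanged, and the new row sum is at most $\Gamma\delta\le1$.
- In each class $s$, divide the idle mass $Z_s^t$ among the clients that are not stuck, in proportion to $z_i$. The shares satisfy
$$\tilde z_i^t\le\frac{z_iZ_s^t}{(1-\zeta)\bar Z_s}\le2\Gamma\delta\le1.\tag{7}$$
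Each such client that participates vacates mass $\tilde z_i^t$ of its place. Each idle client of the class takes mass $1-\tilde z_i^t$ of the vacated places. The totals agree, because the shares sum to $Z_s^t$. All vacated places have threshold at least $s$.

The result is a filling $\tilde X^t$ of the same template. To track its cost, define
$$G(X)=\mathrm{val}(X)-\sum_i\beta_ix_i+\Lambda\tau.$$
By (2), $G\ge0$ even if some row sums exceed $1$. Applied to all rounds, the first modification preserves $\bar X$ and hence the average of $G$. Dropping the rounds that are not good can then only lower the total.

By (5) and (7), the second modification raises the average by at most $\sum_{i\text{ busy}}z_i\big(H_i(s(i))+3\beta_i\big)$. Since $z_i<\delta=\varepsilon^2\delta'$, this is $O(\varepsilon\tau)$ by (4) and (6). Therefore
$$\frac1R\sum_{t\text{ good}}G(\tilde X^t)\le\overline{\mathrm{val}}-\sum_i\beta_i\bar x_i+\Lambda\tau+O(\varepsilon\tau).\tag{8}$$

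**Step 3: sampling.** We use the uniform convergence theorem [18]. For a family of VC dimension $d$, a sample of size $\mathrm{poly}(d,1/\alpha,1/\eta)$ estimates the measures of all its sets within $\alpha$, with probability at least $1-\eta$.

Draw $r=\mathrm{poly}(M)$ rounds independently and uniformly. By Step 1 and Hoeffding's inequality, the following hold together with probability greater than $1-\zeta/2$.

1. Every client's sampled participation frequency, before smoothing, is within $\zeta\delta$ of $\bar x_i$.
2. The sample means of $\mathbb I\{t\text{ good}\}Y_w^t/\bar Y_w$ and $\mathbb I\{t\text{ good}\}Z_s^t/\bar Z_s$ are at most $1+\zeta$ for all $w,s$. These variables lie in $[0,\Gamma]$ and have mean at most $1$.
3. At most a $4\zeta$ fraction of the sampled rounds are not good.

By Markov's inequality, the next event has probability at least $\zeta/2$.

4. The sample mean of $\mathbb I\{t\text{ good}\}G(\tilde X^t)$ is at most $1+\zeta$ times its expectation.

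Fix a sample satisfying all four. Give each good sampled filling $\tilde X^t$ multiplicity $(1-2\zeta)R/r$. Let the resulting length be $yR$ and the loads be $v_iR$. Then $y_0=1-y$ lies in $[2\zeta,6\zeta]$. We claim that every client satisfies
$$v_i\le\bar x_i,\qquad y-v_i\le1-\bar x_i.\tag{9}$$

- For an ordinary client, both inequalities follow from event 1, since $\bar x_i\ge\delta$ and $1-\bar x_i\ge\delta$.
- For a rare client, event 2 gives $v_i\le(1-2\zeta)(1+\zeta)\bar x_i\le\bar x_i$. Also $y\le1-2\zeta\le1-\bar x_i$.
- For a busy client, event 2 and (7) give $y-v_i\le(1-2\zeta)(1+\zeta)z_i/(1-\zeta)\le z_i$. Also $v_i\le1-2\zeta\le\bar x_i$.

By (9), the vector $(\bar x-v)/y_0$ has entries in $[0,1]$, and its entries sum to $K$. Add it as a fallback filling with multiplicity $y_0R$. The plan now has length $R$ and exactly the original loads. Its value divided by $R$ is
$$\frac{1-2\zeta}{r}\sum_{\text{good samples}}G(\tilde X^t)+\sum_i\beta_i\bar x_i-y\Lambda\tau+y_0\frac{8M\tau}{\varepsilon}.$$
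By event 4 and (8), this is at most $\overline{\mathrm{val}}+O(\varepsilon\tau)+2y_0\Lambda\tau=\overline{\mathrm{val}}+O(\varepsilon\tau)$.

**Step 4: integrality.** If $R\le r\Lambda/\varepsilon$, the original fillings already satisfy the lemma. Otherwise move the fractional parts of the sampled multiplicities to the fallback. By Lemma 3(c), this costs at most $r\Lambda\tau\le\varepsilon\tau R$. All multiplicities are now integers, because they sum to $R$. □

### D. Proof of Theorem 1

Step 1 of Algorithm 1 handles $\mathrm{OPT}=0$. Otherwise consider the guess with $\mathrm{OPT}\le\Phi<2\,\mathrm{OPT}$. Give each round of an optimal schedule the smallest available scale $\tau_t$ that is at least its cost. Then $\sum_t\tau_t\le2\,\mathrm{OPT}+2\varepsilon\Phi\le3\Phi$. In particular, at most $3Q\Lambda/\varepsilon$ rounds have a heavy scale.

Apply Lemma 3(b) to every round, and then Lemma 4 to every heavy scale. The result is a feasible plan of value at most $\mathrm{OPT}+O(\varepsilon\Phi)$. Its heavy templates and multiplicities occur among the guesses. For that guess, the linear program has no larger value.

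By Lemma 3(c), Step 5 adds at most $Q\Lambda\tau$ at light scale $\tau$. The scales form a geometric sequence, so the total is at most $2\varepsilon\Phi$. No fractional part remains at the last light scale, because all multiplicities sum to $T$. Loads never change. Step 6 therefore returns a feasible schedule of cost at most $(1+O(\varepsilon))\mathrm{OPT}$.

There are $O(\ln(Q\Lambda/\varepsilon))=\mathrm{poly}(M)$ heavy scales, each with $\mathrm{poly}(M)$ guessed templates. Each template and each multiplicity has $2^{\mathrm{poly}(M)}$ choices. Thus there are $2^{\mathrm{poly}(M)}$ guesses for each of polynomially many values of $\Phi$. In the variables $y_\ell$ and $y_\ell X^\ell$, each linear program has size $2^{\mathrm{poly}(M)}\mathrm{poly}(|I|,T)$. Since $M=2^{O(1/\sqrt\varepsilon)}$, the time bound follows. □

### E. Proof of Theorem 2

We use the following result of Petrank [20]. There are constants $B$ and $\gamma>0$ for which this problem is NP-hard: given a three-dimensional matching instance with $q$ elements per class, each in at most $B$ triples, distinguish instances with a perfect matching from those in which every matching has at most $(1-\gamma)q$ triples.

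**A graph.** Apply the gadget of [21]. For each triple and each of its elements $x$, create a new triangle $x',x'',x^*$, and join $x$ to $x'$ and $x''$. Join the three starred vertices of the triple into a triangle. With $h\le Bq$ triples, the graph has $3J$ vertices, where $J=q+3h$. Its degrees are at most a constant $B'$, which we take to be a power of two.

Every triangle lies in one gadget. A gadget can cover its nine new vertices by three triangles, or all its twelve vertices by four. Four disjoint triangles in a gadget necessarily use its three elements.

A perfect matching therefore gives a partition into $J$ triangles. In the other case there are at most $J-\gamma q\le(1-\gamma')J$ disjoint triangles, where $\gamma'=\gamma/(1+3B)$. Every partition into groups of three then has at most $(3-\gamma')J$ edges inside its groups.

**Short vectors.** Fix a power of two $\xi\le\gamma'/(28B'^2)$. For a power of two $d=O(\ln J)$, choose a vector $u_e\in\{\pm1\}^d$ for each edge so that $|\langle u_e,u_{e'}\rangle|\le\xi d$ for $e\ne e'$. Greedy search does this in polynomial time. Indeed, $2^d=J^{O(1)}$, and each chosen vector excludes at most a $2e^{-\xi^2d/2}$ fraction of the cube.

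Put $v_i=\frac1{B'}\sum_{e\ni i}u_e\in[-1,1]^d$. For $i\ne j$,
$$\Big|\frac{\langle v_i,v_j\rangle}{d}-\frac{\mathbb I\{ij\text{ is an edge}\}}{B'^2}\Big|\le\xi.\tag{10}$$

**Delays.** Let $\eta=\xi/(2d)$ and $g_s=1-\xi+(2s-1)\eta$ for $s=1,\dots,d$. Each vertex is a client with
$$F_i=g_s+\eta\,v_i(s)\quad\text{on }\Big[\frac{s-1}d,\frac sd\Big),$$
and $F_i=1$ on $[1,\infty)$. Since $g_{s+1}-g_s=2\eta$, this is a distribution function. Its probabilities are dyadic.

Expand the product of the three distribution functions in each group. Every client is used once, so the terms of order zero and one in the $v_i$ sum to a number independent of the partition. By (10) and $g_s\in[1-\xi,1]$, each pair in a group contributes $\eta^2\mathbb I\{ij\text{ is an edge}\}/B'^2$, up to an error of $2\xi\eta^2$. The cubic term is at most $\eta^3\le\xi\eta^2$ in absolute value.

Hence, for a computable number $z_0$, every partition $A$ with $E(A)$ internal edges satisfies
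$$\big|f(A)-z_0+\eta^2E(A)/B'^2\big|\le7\xi\eta^2J.$$
The optimal costs in the two cases are separated by at least $\eta^2J(\gamma'/B'^2-14\xi)\ge c_0J/\ln^2J$. This proves (a).

For (b), start from a 3-CNF formula with $n$ variables and no repeated clauses. Taking disjoint copies of the matching instance if necessary, we have $n\le J\le n^\alpha$ for a constant $\alpha$. Since $\mathrm{OPT}\le J$, accuracy $\varepsilon=c_0/(2\ln^2J)$ distinguishes the two cases. For small enough $c_1$, the assumed running time is $2^{O(\sqrt n)}$, contradicting ETH. □

### F. Proof of Theorem 3

If $N\Delta>T$, then $T=O(N^3)$, and the trivial regret bound $JT$ suffices. Assume $N\Delta\le T$. Then $N^3\le T$ and $\sum_i\rho_i\ge K$. We round observations down to multiples of $1/T$, which affects the regret by at most $J$.

**Implementing (3).** Try every power of two $\tau$ between the smallest positive mean under the $\hat F_i$ and $2J$, and every regular template of that scale. For each, minimize $(1+C_0\varepsilon)V\mathrm{val}(X)+\sum_i\Theta_ix_i$ by a minimum-cost flow, and apply Lemma 3(a). Also try the $K$ zero-delay clients with the smallest queues, if they exist. By Lemma 3(b), the best candidate satisfies (3), after rescaling $\varepsilon$ by a constant.

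**Budgets.** By (3), the algorithm never uses $i$ while omitting an active $j$ with $\Theta_i>\Theta_j+2VJ$. Put $\varphi(u)=(VJ+N)\,u(2N+1-u)$. We claim that $\Theta(U)\le\varphi(|U|)$ always holds for every set $U$ of active clients.

Suppose that a set $U$ of size $u$ gives a first violation. Just before that update, $\Theta(U)>\varphi(u)-N$. For $i\in U$ and active $j\notin U$, the bounds for $U\setminus\{i\}$ and $U\cup\{j\}$ give
$$\Theta_i>\varphi(u)-\varphi(u-1)-N\ge1,\qquad\Theta_j<\varphi(u+1)-\varphi(u)+N.$$
Thus $\Theta_i-\Theta_j>2VJ$. So the selection uses a member of $U$ only if it uses all of $U^c$, the other active clients. It uses at most $(K-|U^c|)^+\le\sum_{i\in U}\rho_i$ members of $U$. No queue in $U$ is truncated at zero. Hence $\Theta(U)$ does not increase, a contradiction.

It follows that $\Theta_i\le\varphi(1)=\Delta$. An active client is used at most $T\rho_i+\Delta=n_i$ times.

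**A comparator.** For a distribution $q$ on selections with marginals $x_i(q)$, define $\mathrm{ex}(q)=\sum_i(x_i(q)-\rho_i)^+$. The empirical distribution $q^*$ of an optimal schedule has $\mathrm{ex}(q^*)\le N\Delta/T$. By compactness, choose $q$ to minimize $\mathrm{ex}(q)$ subject to $\mathrm{TV}(q,q^*)+2\,\mathrm{ex}(q)\le2\,\mathrm{ex}(q^*)$.

Suppose $\mathrm{ex}(q)>0$. Then some $i$ has $x_i(q)>\rho_i$, and some $j$ has $x_j(q)<\rho_j\le1$. The support of $q$ contains selections $A\ni i$ and $A'\not\ni j$. Make the following change on a small mass $\eta$.

- If $j\notin A$ or $i\in A'$, replace $i$ by $j$ in that selection.
- Otherwise choose $l\in A'\setminus A$. Replace $i$ by $l$ in $A$, and $l$ by $j$ in $A'$.

The excess falls by $\eta$, and the total variation distance grows by at most $2\eta$. This contradicts minimality. Hence $q$ has marginals at most $\rho_i$, and
$$T\,\mathbb E_qf\le\mathrm{OPT}+2JN\Delta.\tag{11}$$

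**Regret.** The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that an empirical distribution function from $s$ samples has uniform error above $x$ with probability at most $2e^{-2sx^2}$. So with probability at least $1-1/T$, every $\hat F_i$ always lies between $F_i$ and $F_i$ plus twice its confidence radius. On this event, $\hat f_t\le f$ in every round $t$. Summing the radii gives
$$\sum_t\big(f(A(t))-\hat f_t(A(t))\big)=O(N\sqrt{T\ln T}).\tag{12}$$

Square the queue update and average (3) over $A'\sim q$. This gives
$$\tfrac12\|\Theta(t+1)\|^2-\tfrac12\|\Theta(t)\|^2+V\hat f_t(A(t))\le N/2+(1+\varepsilon)V\,\mathbb E_qf.$$
Sum over $t$ and use (11) and (12). The failure event contributes at most $J$. The regret is at most
$$\varepsilon\,\mathrm{OPT}+\frac{NT}{2V}+4JN\Delta+O(N\sqrt{T\ln T}),$$
which is the stated bound. For polynomial time, take $\varepsilon=\min\{1,C/(\ln\ln T)^2\}$ with a large constant $C$. Exhaustive search satisfies (3) with $\varepsilon=0$. □

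### G. Proof of Theorem 4

Given a formula with $n$ variables, build the instance of Appendix E with $n\le J\le n^\alpha$. Add one client with constant delay $1$. This does not change the optimal cost of a round. Put $T=2^{\lceil\sqrt n\rceil}$ and $n_i=T$ for all $i$. Assumption 1 holds, and $\ln\ln T\ge(\ln J)/(3\alpha)$ for large $n$.

Simulate the learner, and evaluate each of its selections exactly. Accept if some selection costs less than $z+c_0J/\ln^2J$. An unsatisfiable formula is never accepted.

For a satisfiable formula, the expected average excess over the optimal cost of a round is at most $9\alpha^2c_2J/\ln^2J+o(1)$. For small $c_2$ and large $n$, this is below $c_0J/(3\ln^2J)$. The excess is nonnegative, so Markov's inequality gives acceptance with probability at least $2/3$. The simulation takes time $2^{O(\sqrt n)}$, contradicting randomized ETH. □

## References

[1] K. Zhu, F. Zhang, L. Jiao, B. Xue, L. Zhang, Client selection for federated learning using combinatorial multi-armed bandit under long-term energy constraint, Comput. Netw. 250 (2024) 110512.

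[2] W. Xia, T.Q.S. Quek, K. Guo, W. Wen, H.H. Yang, H. Zhu, Multi-armed bandit-based client scheduling for federated learning, IEEE Trans. Wireless Commun. 19 (2020).

[3] F. Li, J. Liu, B. Ji, Combinatorial sleeping bandits with fairness constraints, IEEE Trans. Netw. Sci. Eng. 7 (2020).

[4] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, P. Lu, Combinatorial multi-armed bandit with general reward functions, in: NeurIPS, 2016.

[5] T. Hu, R. Ghuge, Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback, arXiv:2610.17320.

[6] D. Eppstein, G. Lueker, The minimum expectation selection problem, arXiv:cs/0110011.

[7] A. Mehta, U. Nadav, A. Psomas, A. Rubinstein, Hitting the high notes: Subset selection for maximizing expected order statistics, arXiv:2012.07935.

[8] D. Segev, S. Singla, Efficient approximation schemes for stochastic probing and selection-stopping problems, arXiv:2007.13121.

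[9] Y. Liu, A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints, arXiv:2609.03685.

[10] J. Kleinberg, M. Raghu, Team performance with test scores, arXiv:1506.00147.

[11] S. Sekar, M. Vojnovic, S.-Y. Yun, A test score-based approach to stochastic submodular optimization, Manage. Sci. 67 (2021).

[12] D.V. Tokarev, K.A. Borovkov, On the expectations of maxima of sets of independent random variables, arXiv:0906.2270.

[13] M.Sh. Birman, M.Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Math. USSR-Sb. 2 (1967).

[14] J. Kleinberg, Y. Rabani, É. Tardos, Allocating bandwidth for bursty connections, SIAM J. Comput. 30 (2000).

[15] L. Trevisan, When Hamming meets Euclid: The approximability of geometric TSP and Steiner tree, SIAM J. Comput. 30 (2000).

[16] M.J. Neely, Stochastic Network Optimization with Application to Communication and Queueing Systems, Morgan & Claypool, 2010.

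[17] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, J. Comput. System Sci. 62 (2001).

[18] V.N. Vapnik, A.Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl. 16 (1971).

[19] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab. 18 (1990).

[20] E. Petrank, The hardness of approximation: Gap location, Comput. Complexity 4 (1994).

[21] M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, 1979.
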